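# The Complexity and the Price of Time Consistency in Cautious Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cautious reinforcement learning penalizes a convex function of the state-action occupancy distribution, which makes risk-sensitive planning a convex program. We ask whether an agent with this objective would keep to the resulting plan, and what it takes to obtain a plan that it would keep to. The answers depend on one number, $\omega(\tau)$. Here $\omega$ is the modulus of smoothness of the penalty, and $\tau$ bounds the effect of the initial state on the occupancy.

The solution of the convex program leaves an incentive of at most $\omega(\tau)$ to deviate. Stationary policies that leave no incentive always exist. Yet for every non-affine convex penalty on expected features, it is PPAD-hard to find one whose incentive is at most $c_0\,\omega(\tau)$, where $c_0>0$ is universal. Thus, unless PPAD is tractable, ignoring time inconsistency is within a constant factor of the best efficient remedy. We also show that the worst-case utility lost by a time-consistent policy is $\Theta(\omega(\tau)/\tau)$. Over long horizons this loss vanishes for smooth penalties and persists for peak risk. For the Kullback-Leibler (KL) penalty, the two quantities are $\Theta(\tau\log|\mathcal S|)$ and $\Theta(\log|\mathcal S|)$.

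## 1 Introduction

In a risk-neutral Markov decision process (MDP), one policy is optimal from every state, so an agent never wants to revise its plan. Most risk-sensitive criteria lose this property. Zhang, Bedi, Wang and Koppel (2020) proposed to avoid the resulting computational difficulties by placing the risk on the dual variable of the MDP's linear program, the occupancy distribution. They call such a penalty a *caution*. For convex cautions they obtain a convex program and a sample-efficient primal-dual method.

That program is solved once, for one initial distribution, and its solution assumes that the agent can commit. An agent that applies the same caution to the future as seen from its current state may prefer another action. Haviv (1996) observed this conflict for constrained MDPs.

The classical remedy, due to Strotz (1955), is to seek a policy from which the agent never wants to deviate for one step. Björk and Murgoci (2014) develop this equilibrium approach for Markov control. Cao and Wang (2026) study existence and policy iteration under entropy regularization, and Kleinberg and Oren (2014) quantify the cost of inconsistency caused by present bias. We know of no complexity bound or efficiency bound for equilibria under caution.

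The closest hardness results are those of Daskalakis, Golowich and Zhang (2023) and Jin, Muthukumar and Sidford (2023), who show that stationary equilibria of turn-based general-sum stochastic games are PPAD-hard. We borrow from them the idea of simulating a gate by a state whose controller reacts to other states. Their players have reward functions that can be chosen freely. Here there is one agent and one prescribed utility, so all disagreement must come from the curvature of that utility. We also use the principle that a nonlinear utility acts locally as a linear one (Machina, 1982; Zahavy et al., 2021).

In this paper we determine, up to universal constants, how much time consistency can be obtained efficiently and what it costs. We:

- show that the committed solution has consistency gap at most $\omega(\tau)$, and that improving on this by a universal factor is PPAD-hard for every non-affine convex caution (Sec. 4.1);
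- show that the worst-case price of time consistency is $\Theta(\omega(\tau)/\tau)$ for every convex caution (Sec. 4.1);
- prove matching bounds for KL divergence to a prior, where hardness holds even with zero reward and a uniform prior (Sec. 4.2).

## 2 Preliminaries

### 2.1 Discounted Markov Decision Process

An MDP has finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal S|\ge2$, a kernel $P$, real rewards $r$ and a discount $\gamma<1$. Policies are stationary and may randomize. We normalize occupancies to be probability vectors:
$$\lambda^\pi_s(s',a')=(1-\gamma)\sum_{n\ge0}\gamma^n\,\mathbb P^\pi(s_n=s',a_n=a'\mid s_0=s).$$
We write $\lambda^\pi_{s,a}$ when the first action is $a$ and $\pi$ is followed afterwards. As in Zhang et al., the initial distribution $\xi$ is uniform, and $\lambda^\pi_\xi=\sum_s\xi_s\lambda_s^\pi$.

Call the MDP **$\tau$-forgetful** if
$$\mathrm{TV}(\lambda^\pi_s,\lambda^\pi_{s'})\le\tau\qquad\text{for all }\pi,s,s'.$$
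Every MDP is $1$-forgetful. If under each policy the $T$-step laws from any two states are within total variation $1/2$, then one may take $\tau=2T(1-\gamma)$. Thus $\tau$ plays the role of mixing time divided by horizon. Throughout we assume
$$2(1-\gamma)\le\tau\le1. \tag{2.1}$$

### 2.2 Caution and Its Modulus of Smoothness

Fix a norm on $\mathbb R^k$ and a convex function $\rho:\mathbb R^k\to\mathbb R$. Each state-action pair has a feature $\phi(s,a)\in\mathbb R^k$, and the set of features has diameter at most $1$. The cautious utility is
$$U(\lambda)=\langle\lambda,r\rangle-\rho(z(\lambda)),\qquad z(\lambda)=\sum_{s,a}\lambda(s,a)\phi(s,a).$$
The penalty weight and the normalization are absorbed into $\rho$. Taking the features to be unit vectors, with the norm $\frac12\|\cdot\|_1$, covers every convex caution with bounded subgradients. The problem of Zhang et al. is the *committed problem*
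$$U^*=\max_\pi U(\lambda_\xi^\pi). \tag{2.2}$$

The **modulus of smoothness** of $\rho$ is
$$\omega(t)=\sup_{z\in\mathbb R^k,\ \|h\|\le t}\big[\rho(z+h)+\rho(z-h)-2\rho(z)\big].$$
We assume that it is finite, as it is when $\rho$ or its gradient is Lipschitz. A second difference with step $nh$ is a sum of $n^2$ second differences with step $h$, so
$$\omega(nt)\le n^2\omega(t),\qquad n=1,2,\dots \tag{2.3}$$
In particular, $\omega(\tau)=0$ exactly when $\rho$ is affine.

## 3 Time-Consistent Cautious Policies

### 3.1 Problem Formulation

An agent at state $s$ chooses the distribution of its current action and expects $\pi$ to be followed afterwards. The **consistency gap** is the most it can gain by departing from $\pi$:
$$\operatorname{gap}(\pi)=\max_{s}\ \max_{p\in\Delta(\mathcal A)}\Big[U\Big(\sum_ap_a\lambda^\pi_{s,a}\Big)-U(\lambda^\pi_s)\Big].$$
We call $\pi$ **time-consistent** if $\operatorname{gap}(\pi)=0$. The **price** of such a policy is $U^*-U(\lambda^\pi_\xi)$.

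The utility above is continuous in $(p,\pi)$ and concave in $p$. The best-response correspondence therefore has nonempty convex values and a closed graph. By Kakutani's theorem, a time-consistent policy exists.

### 3.2 Examples

The following cautions are versions of those proposed by Zhang et al.

**Example 3.1 (Peak risk).** For the worst of $k\ge2$ task losses, $\rho(z)=\max_jz_j$. In the maximum norm, $\omega(t)=2t$.

**Example 3.2 (Quadratic distance).** For $\rho(z)=\|z-\bar z\|_2^2$ in the Euclidean norm, $\omega(t)=2t^2$.

**Example 3.3 (Barrier risk).** Let $\rho(z)=-\log z$ for $z\ge m>0$, continued along its tangent below $m$. Then $\omega(t)=\Theta(t^2/m^2)$ for $t\le m$.

**Example 3.4 (Divergence from a prior).** For a prior $\mu>0$ on state-action pairs, let $U(\lambda)=\langle\lambda,r\rangle-\mathrm{KL}(\lambda\|\mu)$. This caution is defined only on the simplex and its features are prescribed, so we treat it separately. The definitions and the existence argument of Section 3.1 apply unchanged.

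## 4 Complexity and Price Analysis

### 4.1 The Case of a General Convex Caution

We begin with the guarantee that comes from solving (2.2).

**Theorem 4.1 (Consistency of the committed solution).** *In a $\tau$-forgetful MDP, every policy with $U(\lambda^\pi_\xi)\ge U^*-\epsilon$ satisfies*
$$\operatorname{gap}(\pi)\le\omega(\tau)+|\mathcal S|\epsilon.$$
*The same bound holds if the deviating agent may change its whole future behavior.*

The proof is in Appendix A. When $\rho$ is Lipschitz and can be evaluated efficiently, convex programming finds such a policy in polynomial time. Our main result is that this guarantee is best possible, up to a constant, for each caution individually.

**Theorem 4.2 (Hardness of improving on commitment).** *There is a universal constant $c_0>0$ with the following property. Fix any non-affine $\rho$ as in Section 2.2 and any rationals $\gamma,\tau$ satisfying (2.1). Given a $\tau$-forgetful MDP with two actions and rational transitions, rewards and features, it is PPAD-hard to find a policy with*
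$$\operatorname{gap}(\pi)\le c_0\,\omega(\tau).$$

The proof is in Appendix C. The constant is independent of $\rho$, $k$, the norm, $\gamma$ and $\tau$. It is very small, and we have not optimized it.

Taking $\tau=1$ gives a dichotomy at every rational discount $\gamma\ge1/2$. Affine cautions give ordinary MDPs, and every other convex caution makes time-consistent planning PPAD-hard at constant accuracy.

Taking $\tau=2(1-\gamma)$ shows that fast mixing does not remove the difficulty. The hard instances then restart with probability at least $1/2$ at each step, from a distribution that gives mass at least $1/(2|\mathcal S|)$ to every state with a real choice. In such a chain the policy can move the long-run feature mean by much more than $\tau$, which would destroy a gadget tuned to the curvature of $\rho$ at scale $\tau$. The reduction therefore includes a state whose own incentives hold the mean in place.

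Next we set computation aside and ask what consistency costs.

**Theorem 4.3 (Price of time consistency).**

*(i) In a $\tau$-forgetful MDP, every policy satisfies*
$$U^*-U(\lambda_\xi^\pi)\le\frac{9\,\omega(\tau)}{\tau}+\frac{\operatorname{gap}(\pi)}{1-\gamma}.$$

*(ii) For every $\rho,\gamma,\tau$ as in Section 2, there is a $\tau$-forgetful MDP with six states and two actions in which every time-consistent policy has price at least $\omega(\tau)/(512\,\tau)$.*

The proof is in Appendix D. Adding up a linearization error of $\omega(\tau)$ at each step would give only $\omega(\tau)/(1-\gamma)$ in (i). Convexity saves a factor of the mixing time.

For fixed mixing time, the worst-case price tends to zero as $\gamma\to1$ exactly when $\omega(t)=o(t)$. This holds when $\nabla\rho$ is uniformly continuous. It fails whenever $\rho$ has a kink.

### 4.2 Extension to KL Divergence

The lower bounds above choose the features. With prescribed features, a nonlinear caution can be exactly consistent, as the conditional entropy of the action given the state is (Neu, Jonsson and Gómez, 2017). The KL caution of Example 3.4 does not share this property.

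**Theorem 4.4 (The case of KL divergence).** *Consider the utility of Example 3.4 on $\tau$-forgetful MDPs.*

*(i) If $U(\lambda_\xi^\pi)\ge U^*-\epsilon$, then $\operatorname{gap}(\pi)\le\tau(1+\log|\mathcal S|)+|\mathcal S|(\epsilon+\sqrt\epsilon)$.*

*(ii) There is a universal $c_1>0$ such that, for all fixed rationals $\gamma,\tau$ satisfying (2.1), finding a policy with $\operatorname{gap}(\pi)\le c_1\tau\log|\mathcal S|$ is PPAD-hard.*

*(iii) Every time-consistent policy has price at most $\log(|\mathcal S||\mathcal A|)$. For all fixed $\gamma,\tau$ satisfying (2.1), there are arbitrarily large MDPs in which every time-consistent policy has price at least $\frac1{40}\log|\mathcal S|$.*

*Both lower bounds hold with two actions, $r=0$ and a uniform prior.*

The proof is in Appendix E. With $r=0$ and a uniform prior, the utility is the entropy of the occupancy up to a constant. The lower bounds therefore apply to maximum-entropy exploration.

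The table summarizes the worst-case results, up to universal factors.

| Caution | Gap below which the problem is PPAD-hard | Price of consistency |
|---|---|---|
| Non-affine convex $\rho$ | $\omega(\tau)$ | $\omega(\tau)/\tau$ |
| Peak risk | $\tau$ | $1$ |
| Quadratic distance | $\tau^2$ | $\tau$ |
| Barrier with margin $m\ge\tau$ | $\tau^2/m^2$ | $\tau/m^2$ |
| KL, with two actions and many states | $\tau\log\lvert\mathcal S\rvert$ | $\log\lvert\mathcal S\rvert$ |

## 5 Conclusions

Placing risk in the dual domain makes committed planning tractable and leaves an inconsistency of at most $\omega(\tau)$. Reducing it by more than a constant factor is PPAD-hard, and removing it can cost $\Theta(\omega(\tau)/\tau)$ in utility. For smooth cautions in rapidly mixing environments, both effects are small. For peak risk, and for KL divergence on large state spaces, the ability to commit remains valuable at long horizons.

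Our lower bounds concern stationary policies, which are the policies that the dual formulation produces. They do not cover policies with memory, where later behavior can punish an earlier deviation. We have also not treated nonconvex cautions such as variance.

## References

- T. Björk and A. Murgoci. A theory of Markovian time-inconsistent stochastic control in discrete time. *Finance and Stochastics*, 2014.
- F. Cao and Z. Wang. Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration. arXiv:2608.20811, 2026.
- C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. *COLT*, 2023.
- A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: strong inapproximability for PPAD. *FOCS*, 2022.
- M. Haviv. On constrained Markov decision processes. *Operations Research Letters*, 1996.
- Y. Jin, V. Muthukumar and A. Sidford. The complexity of infinite-horizon general-sum stochastic games. *ITCS*, 2023.
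- J. Kleinberg and S. Oren. Time-inconsistent planning: a computational problem in behavioral economics. *EC*, 2014.
- M. Machina. "Expected utility" analysis without the independence axiom. *Econometrica*, 1982.
- G. Neu, A. Jonsson and V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- C. Papadimitriou and B. Peng. Public goods games in directed networks. *EC*, 2021.
- R. Strotz. Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies*, 1955.
- T. Zahavy, B. O'Donoghue, G. Desjardins and S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.
- J. Zhang, A. S. Bedi, M. Wang and A. Koppel. Cautious reinforcement learning via distributional risk in the dual domain. arXiv:2002.12475, 2020.

---

# Supplementary Material

For a fixed policy we drop the superscript $\pi$ and write $z_s=z(\lambda_s)$ and $z_\xi=z(\lambda_\xi)$. Forgetfulness and the diameter bound give $\|z_s-z_\xi\|\le\tau$. The notation $x=y\pm e$ means $|x-y|\le e$. Derivatives of convex functions of one variable are right derivatives.

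## A Proof of Theorem 4.1

For a point $\bar z$ and a subgradient $g\in\partial\rho(\bar z)$, define
$$D(z)=\rho(z)-\rho(\bar z)-\langle g,z-\bar z\rangle,\qquad \tilde r=r-\rho(\bar z)-\langle g,\phi-\bar z\rangle.$$
The function $D$ is convex and nonnegative, has the same second differences as $\rho$, and satisfies
$$U(\lambda)=\langle\lambda,\tilde r\rangle-D(z(\lambda)). \tag{A.1}$$

Let $\lambda^*$ solve (2.2) and take $\bar z=z(\lambda^*)$. By first-order optimality, we can choose $g$ so that $\lambda^*$ maximizes $\langle\lambda,\tilde r\rangle$ over the occupancy polytope. Let $V_s$ be the normalized risk-neutral optimal value of $\tilde r$ from $s$. One policy attains all the $V_s$, so $U^*=\sum_s\xi_sV_s$.

By (A.1), the suboptimality of $\pi$ is the sum of the nonnegative numbers
$$\epsilon_1=\sum_s\xi_s\big(V_s-\langle\lambda_s,\tilde r\rangle\big),\qquad\epsilon_2=D(z_\xi).$$
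Also by (A.1), any behavior starting from $s$ has utility at most $V_s$. The gain from deviating at $s$ is therefore at most
$$V_s-\langle\lambda_s,\tilde r\rangle+D(z_s)\le|\mathcal S|\epsilon_1+D(z_s). \tag{A.2}$$
Finally,
$$D(z_s)\le D(z_s)+D(2z_\xi-z_s)\le2\epsilon_2+\omega(\tau).$$
Since $|\mathcal S|\ge2$ and $\epsilon_1+\epsilon_2\le\epsilon$, the theorem follows. ∎

## B Tools for the Lower Bounds

Put $\eta=\tau/2$ and $\bar\gamma=1-\eta$, so that $1/2\le\bar\gamma\le\gamma$.

### B.1 Slowing down an MDP

A *base MDP* has actions $\{0,1\}$, discount $\bar\gamma$, and a kernel satisfying $Q(\cdot|s,a)\ge\nu/2$ for a fixed distribution $\nu$. To *reset* is to draw the next state from $\nu$.

Its *slowed version* has discount $\gamma$ and one extra waiting state $[s,a]$ for each pair. Define $\alpha\in[0,1)$ by $1-\gamma\alpha=(1-\gamma)/\eta$. Playing $a$ at $s$, or either action at $[s,a]$, yields the reward and feature of $(s,a)$. The next state is $[s,a]$ with probability $\alpha$ and is otherwise drawn from $Q(\cdot|s,a)$.

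**Lemma B.1.** *The slowed MDP is $\tau$-forgetful. Identify the two pairs at $[s,a]$ with $(s,a)$. Under any policy, the occupancy after playing $a$ at $s$ and the occupancy from $[s,a]$ then both equal the base occupancy $\lambda_{s,a}$.*

*Proof.* After identification the two occupancies coincide, and they satisfy
$$\lambda_{s,a}=(1-\gamma)\mathbf e_{s,a}+\gamma\alpha\lambda_{s,a}+\gamma(1-\alpha)\sum_{s'}Q(s'|s,a)\lambda_{s'}.$$
This rearranges to $\lambda_{s,a}=\eta\mathbf e_{s,a}+\bar\gamma\sum_{s'}Q(s'|s,a)\lambda_{s'}$, whose unique solution is the base occupancy.

Two copies of the slowed chain can be coupled to meet with probability at least $(1-\alpha)/2$ at each step. Their occupancies are therefore within total variation
$$\frac{1-\gamma}{1-\gamma+\gamma(1-\alpha)/2}\le\frac{2(1-\gamma)}{1-\gamma\alpha}=\tau.\qquad∎$$

### B.2 Features on a line

Given $z_0,h\in\mathbb R^k$, $K>0$ and $\bar g\in\mathbb R$, put
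$$f(y)=\rho(z_0+yh),\qquad F(y)=\frac{f(y)-\bar gy}{K}.$$
We specify the features and rewards of a base MDP through numbers $x(s,a)$ and $b(s,a)$:
$$\phi=z_0+\frac{x}{\eta}h,\qquad r=\frac{Kb+\bar gx}{\eta}.$$
If $X$ and $B$ are the expected $\bar\gamma$-discounted sums of $x$ and $b$, without normalization, then
$$U=K\,(B-F(X)). \tag{B.1}$$

### B.3 Threshold networks

A Pure-Circuit instance is a set of nodes and gates in which each node is the output of exactly one gate. A solution assigns each node a value in $\{0,1,\bot\}$, subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022). We use this through a variant of the threshold games of Papadimitriou and Peng (2021).

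A *threshold network* is a finite set $\mathcal V$ of nodes. Each node $v$ has a type $\sigma_v=\pm1$, a sign $c_v=\pm1$, a threshold $\theta_v\in\{\frac14,\frac12,\frac34\}$, and a set $I(v)$ of one or two inputs of the opposite type. The two types are equally numerous. For $p\in[0,1]^{\mathcal V}$, let
$$\ell_v=c_v\Big(\operatorname*{avg}_{u\in I(v)}p_u-\theta_v\Big).$$
The vector $p$ is a *solution* if, for every $v$,
$$\ell_v\ge0.1\ \Rightarrow\ p_v\ge0.9,\qquad \ell_v\le-0.1\ \Rightarrow\ p_v\le0.1.$$

**Lemma B.2.** *Solving threshold networks is PPAD-hard.*

*Proof.* Give the nodes of a Pure-Circuit instance type $+1$. For each one, add a copy of type $-1$ that reads it with sign $+1$ and threshold $1/2$. Gate outputs read the copies of the gate's inputs. A NOR output has sign $-1$ and threshold $1/4$. The two PURIFY outputs have sign $+1$ and thresholds $1/4$ and $3/4$.

Decode $[0,0.1]$ as $0$, $[0.9,1]$ as $1$, and everything else as $\bot$. Copies preserve $0$ and $1$. The input average of a NOR gate is at most $0.1$ if both inputs are $0$, and at least $0.45$ if some input is $1$, so its rule holds. A PURIFY gate preserves $0$ and $1$. Its input is always at distance at least $1/4$ from one of the two thresholds, so one output lies in $\{0,1\}$. ∎

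## C Proof of Theorem 4.2

Set $\beta=10^{-2}$ and $\delta=1/(12\cdot10^5)$, so that $100\delta\le\beta^2$. We first find two intervals on which the caution is almost linear with different slopes, and a third on which it bends.

**Lemma C.1.** *There are rational $z_0,h,K,\bar g,g_0$ and rational $y_+,y_-,y_0\in[-2,2]$, with $\|h\|\le\tau/20$ and $K\ge\omega(\tau)/1600$, such that*
$$|F'(y)-\sigma|\le\beta^2\quad\text{whenever }|y-y_\sigma|\le6\delta,\ \sigma=\pm1, \tag{C.1}$$
$$F'(y_0+\delta)\ge g_0+\delta/25,\qquad F'(y_0-\delta)\le g_0-\delta/25. \tag{C.2}$$

*Proof.* Let $w=\omega(\tau/20)$. By (2.3), $w\ge\omega(\tau)/400>0$. By continuity, there are rational $z_0,h$ with $\|h\|\le\tau/20$ and $f(1)+f(-1)-2f(0)\ge w/2$. Convexity gives $f'(1)-f'(-1)\ge w/2$. It also gives, for every $y$,
$$f'(y+1)-f'(y)\le[f(y+2)-f(y+1)]-[f(y)-f(y-1)]\le2w.$$

Cut $[1,2]$ into intervals of length $12\delta$. On one of them $f'$ increases by at most $24\delta w$. Let $y_+$ be its midpoint, and choose $y_-\in[-2,-1]$ in the same way.

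Cut $[-1,1]$ into intervals of length $2\delta$. On one of them $f'$ increases by at least $\delta w/2$. Let $y_0$ be its midpoint.

Choose rationals $g_+\in[f'(y_+),f'(y_+)+\delta w]$ and $g_-\in[f'(y_-)-\delta w,f'(y_-)]$. Put $K=(g_+-g_-)/2$ and $\bar g=(g_++g_-)/2$. Then $w/4\le K\le5w$. The error in (C.1) is at most $25\delta w/K\le100\delta$. Moreover $F'(y_0+\delta)-F'(y_0-\delta)\ge\delta/10$, which leaves room for a rational $g_0$ satisfying (C.2). ∎

These numbers depend only on the fixed $\rho$ and $\tau$, so they are constants of the reduction.

**Step 1. The MDP.** Given a threshold network, build a base MDP whose states are the nodes $\mathcal V$, two reference states $o_+,o_-$, and a regulator $o$. The reset distribution $\nu$ puts mass $1/2$ on $o$ and spreads the rest uniformly over $\mathcal V$. Define
$$y_\nu=\tfrac12y_0+\tfrac14(y_++y_-),\qquad x_\sigma=y_\sigma-\beta y_{-\sigma}-(\bar\gamma-\beta)y_\nu.$$

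- At the regulator, action $a$ has $x=y_0-\bar\gamma y_\nu+(2a-1)$ and $b=g_0(2a-1)$. The chain then resets.
- At $o_\sigma$, both actions have $x=x_\sigma$ and $b=0$. The chain moves to $o_{-\sigma}$ with probability $\beta/\bar\gamma$ and otherwise resets.
- At a node $v$ of type $\sigma$, action $a$ has $x=x_\sigma+a\delta$ and $b=a\delta(\sigma-2\beta c_v\theta_v)$. Define $a_v\in\{0,1\}$ by $2a_v-1=-\sigma c_v$. With probability $\beta/\bar\gamma$, the chain moves to a uniform element of $I(v)$ if $a=a_v$, and to $o_{-\sigma}$ if $a\ne a_v$. Otherwise it resets.

Since $\beta/\bar\gamma\le1/50$, this is a base MDP. We have $|x|\le5$ and $\|h\|/\eta\le1/10$, so the features have diameter at most $1$. The reduction outputs the slowed version.

Let $c_0=\delta^2/50000$, and suppose that $\operatorname{gap}(\pi)\le c_0\omega(\tau)$. Then $\operatorname{gap}(\pi)<K\delta^2/25$. By Lemma B.1 and (B.1),
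$$\text{every one-step deviation in the base MDP raises }B-F(X)\text{ by less than }\delta^2/25. \tag{C.3}$$
We show that $p_v=\pi(1|v)$ solves the network. Write $X(s)$, $X(s,a)$ and $X(\nu)$ for the discounted sums under $\pi$ with the indicated start, and likewise for $B$.

**Step 2. Differences from the reference states.** For a node $v$, let $\tilde X(v,a)=X(v,a)-X(o_{\sigma_v})$, and let $\tilde X(v)$ be its mean under $\pi(\cdot|v)$. Define $\tilde B$ in the same way. Subtracting the evaluation equations cancels the reset terms:
$$\tilde X(v,a)=a\delta+\beta\,\mathbf 1_{\{a=a_v\}}\operatorname*{avg}_{u\in I(v)}\tilde X(u), \tag{C.4}$$
$$\tilde B(v,a)=a\delta(\sigma_v-2\beta c_v\theta_v)+\beta\,\mathbf 1_{\{a=a_v\}}\operatorname*{avg}_{u\in I(v)}\tilde B(u). \tag{C.5}$$
In particular, $0\le\tilde X\le\delta/(1-\beta)\le2\delta$.

**Step 3. The regulator holds the features in place.** Define
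$$e_0=X(o)-y_0,\qquad e_\sigma=X(o_\sigma)-y_\sigma,\qquad e_\nu=X(\nu)-y_\nu.$$
Let $m=2\pi(1|o)-1\in[-1,1]$ and $T=\operatorname{avg}_{v\in\mathcal V}\tilde X(v)\in[0,2\delta]$. The evaluation equations become
$$e_\sigma=\beta e_{-\sigma}+(\bar\gamma-\beta)e_\nu,\qquad e_\nu=\tfrac12e_0+\tfrac14(e_++e_-)+\tfrac12T,\qquad e_0=m+\bar\gamma e_\nu.$$
Put $\kappa=(\bar\gamma-\beta)/(1-\beta)$ and $\chi=\bar\gamma/(2-\kappa)$. Both lie in $(0,1)$, and solving the equations gives
$$e_+=e_-=\kappa e_\nu,\qquad e_\nu=\frac{e_0+T}{2-\kappa},\qquad m=(1-\chi)e_0-\chi T.$$

A one-step deviation at $o$ that adds $\Delta$ to $m$ adds $\Delta$ to $X$ and $g_0\Delta$ to $B$. There are two cases to exclude.

- If $e_0>2\delta$, then $m\ge-2\delta$, so $\Delta=-\delta$ is feasible. It gains at least $\delta(F'(y_0+\delta)-g_0)\ge\delta^2/25$.
- If $e_0<-2\delta$, then $m\le0$, so $\Delta=\delta$ is feasible. It gains at least $\delta(g_0-F'(y_0-\delta))\ge\delta^2/25$.

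Both cases contradict (C.3). Hence $|e_0|\le2\delta$ and $|e_\sigma|\le4\delta$, which gives
$$|X(v,a)-y_{\sigma_v}|\le6\delta\qquad\text{for all }v\in\mathcal V,\ a\in\{0,1\}. \tag{C.6}$$

**Step 4. Each node obeys its threshold.** Fix a node $v$ of type $\sigma$, and put $L=\tilde B-\sigma\tilde X$ at all nodes. By (C.4) and (C.5), $L$ satisfies the same recursion, with immediate term $a\delta(\sigma_u-\sigma-2\beta c_u\theta_u)$ at $(u,a)$. Thus
$$|L|\le\frac{2\delta(1+\beta)}{1-\beta}\le3\delta.$$
Each $u\in I(v)$ has type $-\sigma$, so $L(u)=-2\sigma\delta p_u\pm5\beta\delta$. Since $2a_v-1=-\sigma c_v$,
$$L(v,1)-L(v,0)=-2\beta\delta c_v\theta_v-\sigma c_v\beta\operatorname*{avg}_{u\in I(v)}L(u)=2\beta\delta\,\ell_v\pm5\beta^2\delta.$$

Regard $B-F(X)$ as a function of the probability of playing action $1$ at the first step from $v$. By (C.6), the bound (C.1) applies over the whole range of this probability. Also $|X(v,1)-X(v,0)|\le2\delta$. The slope of the function is therefore $2\beta\delta\ell_v\pm7\beta^2\delta$ almost everywhere.

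If $\ell_v\ge0.1$, the slope is at least $\beta\delta/10$. If in addition $p_v<0.9$, switching to action $1$ gains at least $\beta\delta/100>\delta^2/25$, which contradicts (C.3). The case $\ell_v\le-0.1$ is symmetric. So $p$ solves the network, and Lemma B.2 completes the proof. ∎

## D Proof of Theorem 4.3

### D.1 Upper bound

Use (A.1) with $\bar z=z_\xi$ and any subgradient. Since $D\ge0$ and $D(\bar z)=0$, we have $D\le\omega(3\tau)$ on the ball of radius $3\tau$ about $\bar z$. By convexity and (2.3), $D$ is Lipschitz on the ball of radius $2\tau$, with constant at most
$$\Lambda:=9\omega(\tau)/\tau.$$

Fix $(s,a)$, and let $\mathbb E$ average over $s'\sim P(\cdot|s,a)$. Compare the two points
$$z(\lambda_{s,a})=(1-\gamma)\phi(s,a)+\gamma\mathbb Ez_{s'},\qquad z'=(1-\gamma)\bar z+\gamma\mathbb Ez_{s'}.$$
They are at distance at most $1-\gamma$, and both lie within $2\tau$ of $\bar z$. The Lipschitz bound and Jensen's inequality give
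$$D(z(\lambda_{s,a}))\le(1-\gamma)\Lambda+D(z')\le(1-\gamma)\Lambda+\gamma\mathbb ED(z_{s'}).$$
With $u_s=U(\lambda_s)$, it follows that
$$u_s+\operatorname{gap}(\pi)\ge U(\lambda_{s,a})\ge(1-\gamma)(\tilde r(s,a)-\Lambda)+\gamma\mathbb Eu_{s'}. \tag{D.1}$$

Iterate (D.1) along an optimal committed policy with occupancy $\lambda^*$, and average over $\xi$. Since $U$ is concave,
$$U(\lambda_\xi)\ge\sum_s\xi_su_s\ge\langle\lambda^*,\tilde r\rangle-\Lambda-\frac{\operatorname{gap}(\pi)}{1-\gamma}.$$
By (A.1), $\langle\lambda^*,\tilde r\rangle\ge U^*$. ∎

### D.2 Lower bound

We may assume $\omega(\tau)>0$. By (2.3), there are $z_0$ and $h$ with $\|h\|\le\tau/8$ such that
$$2w:=f(1)+f(-1)-2f(0)\ge\omega(\tau)/128.$$
Take $K=1$ and $\bar g=(f(1)-f(-1))/2$. Then $F(\pm1)=F(0)+w$, so $F$ has slope at least $w$ to the right of $1$ and at most $-w$ to the left of $-1$.

The base MDP has two states $\sigma=\pm1$ and resets uniformly at every step. Let
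$$x(\sigma,a)=\sigma(2-a),\qquad b(\sigma,a)=-aw/2.$$
Action $1$ pays to reduce the current fluctuation. The features have diameter at most $4\|h\|/\eta\le1$.

Let $\pi$ be time-consistent and write $p_\sigma=\pi(1|\sigma)$. Then
$$X(\sigma,a)=\sigma(2-a)+\bar\gamma X(\nu),\qquad X(\nu)=\frac{p_--p_+}{2\eta}.$$
Suppose $X(\nu)\ge0$. Every choice at state $+1$ then has $X\ge1$, so the utility there increases with the probability of action $1$ at rate at least $w/2$. Hence $p_+=1$, and $X(\nu)\ge0$ forces $p_-=1$. The case $X(\nu)\le0$ is symmetric. So $\pi$ plays action $1$ at both states.

In the six-state slowed MDP, compare $\pi$ with the policy that plays $0$ at both states. By symmetry, both policies have $X=0$ from the uniform initial distribution. The second policy saves $w/2$ at every base step after the first, and does no worse at the first. The price is therefore at least
$$\frac{\bar\gamma w}{2\eta}\ge\frac{w}{2\tau}\ge\frac{\omega(\tau)}{512\,\tau}.\qquad∎$$

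## E Proof of Theorem 4.4

### E.1 The committed solution

The uniform policy has a positive occupancy, and entropy has infinite inward slope at the boundary of the simplex. Hence $\lambda^*>0$. The derivation of (A.2) now applies with $D(\lambda)=\mathrm{KL}(\lambda\|\lambda^*)$, and it remains to bound
$$D(\lambda_s)=\mathrm{KL}(\lambda_s\|\lambda_\xi)+\big\langle\lambda_s,\log(\lambda_\xi/\lambda^*)\big\rangle.$$

We have $\lambda_s\le|\mathcal S|\lambda_\xi$ and $\mathrm{TV}(\lambda_s,\lambda_\xi)\le\tau$. The function $y\log y-y+1$ is at most $1-y$ on $[0,1]$, and at most $(y-1)\log|\mathcal S|$ on $[1,|\mathcal S|]$. Apply this with $y=\lambda_s/\lambda_\xi$ and integrate against $\lambda_\xi$. The first term is then at most $\tau(1+\log|\mathcal S|)$.

The second term is at most
$$|\mathcal S|\big\langle\lambda_\xi,\log_+(\lambda_\xi/\lambda^*)\big\rangle\le|\mathcal S|\big(\epsilon_2+\mathrm{TV}(\lambda_\xi,\lambda^*)\big)\le|\mathcal S|(\epsilon_2+\sqrt{\epsilon_2}).$$
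Here we used $\lambda_\xi\log(\lambda^*/\lambda_\xi)\le\lambda^*-\lambda_\xi$ on the coordinates where $\lambda_\xi<\lambda^*$, followed by Pinsker's inequality. Substituting both bounds into (A.2) proves (i). ∎

### E.2 Entropy estimates

For the lower bounds, $U$ equals the Shannon entropy $\mathsf H$ of the occupancy plus a constant. We use the standard inequality
$$0\le\mathsf H\Big(\sum_{i=1}^nw_id_i\Big)-\sum_{i=1}^nw_i\mathsf H(d_i)\le\log n \tag{E.1}$$
for a mixture of $n$ distributions. Below, $O(1)$ denotes a quantity bounded by a universal constant.

Each base state corresponds to six state-action pairs of the slowed MDP. By Lemma B.1, we may therefore replace $U$ by the entropy of the base *state* occupancy, with error $O(1)$.

Fix a policy, and let $E(\zeta)$ be this entropy when the base MDP starts from the distribution $\zeta$. If $\zeta'$ is the law of the next state, (E.1) gives
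$$E(\zeta)=\eta\mathsf H(\zeta)+\bar\gamma E(\zeta')+O(1). \tag{E.2}$$
It also shows that $E$ is affine, up to $O(1)$, on mixtures of boundedly many initial laws. Finally, any two state occupancies share a common part of mass at least $1-\tau$, so
$$|E(\zeta)-E(\nu)|\le\tau\log|\mathcal S|+\log2. \tag{E.3}$$

### E.3 Hardness

Each node of the network is represented by many copies. A single copy gets the same entropy, up to $O(1)$, from moving to its own state as from moving to a shared one. An earlier decision that leads to a random copy sees a large difference between the two.

Given a threshold network, let $N\ge12|\mathcal V|$ and redefine $\beta=1/640$. For each $v\in\mathcal V$ and $i\in\{1,\dots,N\}$, create a *chooser*, a *reference state* and a *private marker*. Add one *shared marker*. The reset distribution $\nu$ is uniform.

- Markers reset.
- Reference state $(v,i)$ moves to private marker $(v,i)$ with probability $\theta_v/4$ and to the shared marker with probability $(1-\theta_v)/4$. Otherwise it resets.
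- At chooser $(v,i)$, action $a$ leads with probability $1/4$ to a marker: its private one if $a=1$, and the shared one if $a=0$. With probability $\beta$, it leads to a uniform chooser of a uniform input of $v$ if $2a-1=c_v$, and to a uniform reference state of $v$ if $2a-1=-c_v$. Otherwise it resets.

This is a base MDP, and its slowed version has $|\mathcal S|=9|\mathcal V|N+3\le N^2$ states.

Let $p_{u,i}$ be the probability of action $1$ at chooser $(u,i)$, and let $p_u=\operatorname{avg}_ip_{u,i}$. Start from a uniform chooser of $u$ and condition on moving to a marker. The entropy of that marker is
$$\sum_i\frac{p_{u,i}}N\log\frac N{p_{u,i}}+(1-p_u)\log\frac1{1-p_u}=p_u\log N+O(1).$$
Apply (E.2) twice, and use (E.3) on the branch of probability $\beta$. With $C=\eta\log N+(\bar\gamma^2+3\bar\gamma)E(\nu)/4$, we obtain
$$E(\text{uniform chooser of }u)=C+\Big(\frac{\bar\gamma\eta}4p_u\pm2\beta\tau\Big)\log N+O(1),$$
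$$E(\text{uniform reference state of }v)=C+\frac{\bar\gamma\eta}4\theta_v\log N+O(1).$$

From any single marker, private or shared, $E=\bar\gamma E(\nu)+O(1)$. Now let the agent at chooser $(v,i)$ play action $1$ with probability $q$ for one step. Its utility is a term independent of $q$, plus $q\Delta_v+O(1)$, where
$$\Delta_v=\bar\gamma\beta\Big(\frac{\bar\gamma\eta}4\ell_v\pm2\beta\tau\Big)\log N.$$
Since $\bar\gamma\eta/4\ge\tau/16$, the condition $\ell_v\ge0.1$ implies $\Delta_v\ge2\cdot10^{-6}\,\tau\log N$.

Take $c_1=10^{-8}$ and suppose that $\operatorname{gap}(\pi)\le c_1\tau\log|\mathcal S|\le2c_1\tau\log N$. When $\ell_v\ge0.1$, comparison with $q=1$ gives
$$1-p_{v,i}\le0.01+\frac{O(1)}{\tau\log N}.$$
This is at most $0.1$ once $N$ exceeds a constant depending only on $\tau$. Averaging over $i$ gives $p_v\ge0.9$. The case $\ell_v\le-0.1$ is symmetric. So $(p_v)$ solves the network, and Lemma B.2 proves (ii). ∎

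### E.4 Price

For the upper bound, put $\tilde r=r+\log\mu$, so that $U(\lambda)=\langle\lambda,\tilde r\rangle+\mathsf H(\lambda)$. Concavity of entropy gives (D.1) with $\Lambda=0$. As in Appendix D.1, a time-consistent policy then satisfies
$$U(\lambda_\xi)\ge\langle\lambda^*,\tilde r\rangle\ge U^*-\log(|\mathcal S||\mathcal A|).$$

For the lower bound, take $N^2$ choosers, one private marker for each, and $N$ shared markers. The reset distribution is uniform on the choosers, and markers reset. A chooser resets with probability $1/2$. Otherwise, action $1$ leads to its private marker and action $0$ leads to a uniform shared marker.

By (E.1) and (E.2), playing action $1$ with probability $q$ for one step has utility equal to a term independent of $q$, minus $q\bar\gamma\eta(\log N)/2$, plus $O(1)$. A time-consistent policy therefore plays action $1$ with probability $O(1)/(\tau\log N)$ at every chooser.

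Split the state occupancy from $\xi$ into visits to markers that follow a decision of the policy, and all other visits. The weights of the two parts do not depend on the policy, and neither does the law of the second part. At each base step $n\ge2$, the first part has probability at least $1/4$. Its weight is therefore at least $\bar\gamma^2/4\ge1/16$.

Within the first part, the preceding chooser is uniform. The entropy of this part is thus $2\log N$ if action $1$ is always played. Under a time-consistent policy it is at most $\log N+O(1)/\tau$. By (E.1), the price is at least
$$\frac1{16}\log N-\frac{O(1)}\tau.$$
The slowed MDP has $|\mathcal S|=3(2N^2+N)$ states, so this exceeds $\frac1{40}\log|\mathcal S|$ for large $N$. ∎
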